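# Failure of indirect duality at all strictly positive prices in Banach lattices other than $\ell_1(\Gamma)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex technology with finitely many inputs and outputs, the cost-indirect output set is compact at each strictly positive price. Zălinescu deduced from this the Färe–Primont duality formula for the indirect directional distance function. We take the inputs in a Banach lattice which is not lattice isomorphic to any $\ell_1(\Gamma)$. We construct a technology with two outputs whose indirect output set is compact at no price. We also construct one with five outputs for which, at every strictly positive price, the formula has a gap at a feasible output, in a coordinate direction. In $\ell_1(\Gamma)$ neither example exists, for any finite number of outputs. The number two is optimal, and for separable lattices so is the number five.

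## 1 Introduction

Throughout, $X\neq\{0\}$ is a real Banach lattice with positive cone $X_+$ and dual $X^*$. The elements $w\in X^*$ are called prices, and $w$ is strictly positive if $\langle x,w\rangle>0$ for all $x\in X_+\setminus\{0\}$. On $\mathbb R^m$ we use the scalar product $p\cdot y$, the Euclidean norm $|y|$, the maximum norm $\|y\|_\infty$, the canonical basis $(e_i)$ and the vector $\mathbf 1:=(1,\dots,1)$. The closure and the support function of a set $A$ are denoted by $\operatorname{cl}A$ and $\sigma_A$. We say that $X$ is an *$\ell_1$-lattice* if it is lattice isomorphic to $\ell_1(\Gamma)$ for some set $\Gamma$. Finite-dimensional Banach lattices are $\ell_1$-lattices, while $\ell_2$, $c_0$, $C[0,1]$ and all the spaces $L^p[0,1]$ are not.

A *technology with $m$ outputs* is a closed convex set $T\subset X_+\times\mathbb R^m_+$ containing $(0,0)$ and such that

- $(x,y)\in T$, $x'\ge x$ and $0\le y'\le y$ imply $(x',y')\in T$ (free disposal);
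- $(0,y)\in T$ implies $y=0$ (no free lunch).

These are the axioms (A1)–(A5) of [16]. The technology has *constant returns* if it is a cone. Its input sets and its cost-indirect output sets are

$$L(y):=\{x\mid (x,y)\in T\},\qquad \overline P(w):=\{y\mid \exists x\in L(y):\ \langle x,w\rangle\le1\}.$$

The bar is the notation of [16] and does not indicate a closure. For $g\in\mathbb R^m_+\setminus\{0\}$ put

$$D(w,y;g):=\sup\{t\in\mathbb R\mid y+tg\in\overline P(w)\},\qquad \widehat D(w,y;g):=\inf\{\sigma_{\overline P(w)}(p)-p\cdot y\mid p\cdot g=1\}.$$

The duality formula of Färe and Primont [8, (36)] is

$$D(w,y;g)=\widehat D(w,y;g).\tag{1}$$

When $\overline P(w)$ is bounded, [16, Prop. 11] applied to its closure gives

$$\widehat D(w,y;g)=\sup\{t\in\mathbb R\mid y+tg\in\operatorname{cl}\overline P(w)\}.\tag{2}$$

Zălinescu [16, Lemma 1(b) and Section 6] proved that $\overline P(w)$ is compact, and hence that (1) holds, if $\dim X<\infty$ and $w$ is strictly positive. His general duality results hold in all locally convex spaces, so one may ask how much of this conclusion survives without the restriction on $\dim X$. We ask for very little: that it hold at *one* price, chosen after the technology is known.

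For $\ell_1$-lattices such a price always exists. In every other Banach lattice, compactness can fail at all prices with two outputs. With five outputs, (1) can fail at every strictly positive price for some $y\in\overline P(w)$, with $g=e_5$. The first failure is impossible with one output, and for separable $X$ the second is impossible with at most four. These statements are collected in Theorem 1.

## 2 Cost functions and indirect output sets

For $w\in X^*_+$ and $y\in\mathbb R^m_+$ let

$$c(y,w):=\inf\{\langle x,w\rangle\mid x\in L(y)\}.$$

This function is convex and nondecreasing in $y$, and $c(0,w)=0$. When $L(y)\ne\emptyset$, it is concave, nondecreasing and positively homogeneous in $w$.

In proving positive results we may delete the outputs which vanish identically on $T$; if none remains, then $\overline P(w)=\{0\}$ for all $w$. So in this section and in the proofs of Section 5 we assume, by convexity and free disposal, that $(x_1,2\delta\mathbf 1)\in T$ for some $x_1$ and some $\delta>0$. We set $K:=[0,\delta]^m$ and $x_0:=\delta^{-1}x_1$.

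The function $y\mapsto c(y^+,w)$ is convex and nondecreasing on $\mathbb R^m$, and it is finite near $K$. Hence it has subgradients at all points of $K$, and they are nonnegative.

**Lemma 1** (a) *For $y,y'\in K$ and $w\in X^*_+$,*

$$L(y)+\|y-y'\|_\infty x_0\subset L(y'),\qquad |c(y,w)-c(y',w)|\le\langle x_0,w\rangle\|y-y'\|_\infty .$$

(b) *There exists $w_0\in X^*_+\setminus\{0\}$ such that, for all $w\ge w_0$,*

$$\{y\mid c(y,w)<1\}\subset\overline P(w)\subset\operatorname{cl}\overline P(w)=\{y\mid c(y,w)\le1\}\subset K.$$

PROOF. (a) Let $x\in L(y)$ and $t:=\|y-y'\|_\infty/\delta\le 1$. The input $(1-t)x+tx_1\le x+t\delta x_0$ produces $(1-t)y+2t\delta\mathbf 1\ge y+t\delta\mathbf 1\ge y'$. This gives the inclusion, and the inequality follows.

(b) The nonempty closed convex set $L(\delta e_i)$ does not contain $0$, so some $w_i\in X^*$ is at least $2$ on it. Free disposal forces $w_i\ge0$. Put $w_0:=\sum_iw_i$ and let $w\ge w_0$. Then $c(\cdot,w)\ge2$ on $\mathbb R^m_+\setminus K$. So $\{c(\cdot,w)\le1\}$ lies in $K$, and it is closed by (a). It contains $\overline P(w)$, which contains $\{c(\cdot,w)<1\}$. Finally, $c(y,w)\le1$ implies $c(sy,w)<1$ for $s\in[0,1[$. ■

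The case of one output is settled by the theorem of Bishop and Phelps [2] that a nonempty closed convex subset of a Banach space is the intersection of its supporting closed half-spaces.

**Proposition 1** *If $m=1$, then $\overline P(w)$ is compact for some $w\in X^*_+$.*

PROOF. Since $0\notin L(\delta)$, some $w\in X^*$ attains a positive minimum on $L(\delta)$. Necessarily $w\ge0$, and we may take the minimum equal to $1$. Then $\delta\in\overline P(w)$, while $c(y,w)\ge y/\delta>1$ for $y>\delta$. Thus $\overline P(w)=[0,\delta]$. ■

## 3 Families of convex sets without cheapest elements

Both examples rest on a continuous family of closed convex sets whose union has no cheapest element.

**Proposition 2** *Assume that $X$ is not an $\ell_1$-lattice. Then there exist $u\in X_+\setminus\{0\}$, a compact metric space $(S,d)$ and closed convex sets $C_t\subset X_+$ $(t\in S)$ such that*

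(i) *$u\in C_t$ and $C_t+X_+=C_t$ for all $t\in S$;*

(ii) *$C_{t'}+d(t,t')u\subset C_t$ for all $t,t'\in S$;*

(iii) *no $w\in X^*_+$ with $\langle u,w\rangle>0$ attains its infimum on $C:=\bigcup_{t\in S}C_t$.*

PROOF. We distinguish two cases.

a) *No $e\in X^*$ satisfies $\langle x,e\rangle\ge\|x\|$ for all $x\in X_+$.* By separation, $0$ belongs to the closed convex hull of the positive unit vectors. So for each $k\ge1$ there is a finite set $F_k\subset X_+$ of vectors of norm $k$ whose convex hull contains a vector of norm at most $4^{-k}$. Take any $u\in X_+\setminus\{0\}$ and put

$$S:=\prod_{k\ge1}F_k,\qquad d(t,t'):=\sum_{k:\ t_k\ne t'_k}2^{-k}.$$

Let $C_t$ consist of those $x$ for which there is $\lambda\in[0,1]^{\mathbb N}$ with

$$x\ge\sum_{k=1}^n\big(\lambda_kt_k+(1-\lambda_k)2^{-k}u\big)\qquad\forall n\ge1.\tag{3}$$

This set is convex, and it is closed because $[0,1]^{\mathbb N}$ is sequentially compact. The choice $\lambda=0$ gives (i). Replacing $\lambda_k$ by $0$ whenever $t_k\ne t_k'$ gives (ii).

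Let $w\ge0$ with $\langle u,w\rangle=1$, and put $m_k:=\min\{2^{-k},\min_{F_k}w\}$. The $k$-th term in (3) costs at least $m_k$. If we choose the first $n$ terms of cost exactly $m_k$, and $\lambda_k=0$ for $k>n$, we obtain an element of $C$ of cost $\sum_{k\le n}m_k+2^{-n}$. Hence $\inf_Cw=\sum_km_k$.

Suppose that $x\in C_t$ has this cost. Then the $k$-th term in (3) costs exactly $m_k$ for every $k$. For large $k$ we have $m_k\le4^{-k}\|w\|<2^{-k}$, which forces $\lambda_k=1$. Thus $x\ge t_k\ge0$, and $\|x\|\ge k$ for all large $k$, which is absurd.

b) *Such an $e$ exists.* Then $x\mapsto\langle|x|,e\rangle$ is an equivalent lattice norm which is additive on $X_+$. By Kakutani's representation theorem [10, Th. 1.b.2] we may take $X=L^1(\mu)$. If every set of finite measure were, up to a null set, a countable union of atoms, then $X$ would be an $\ell_1$-lattice. So there is an atomless set $\Omega$ of finite positive measure, and we may assume $\mu(\Omega)=1$.

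Choose a uniformly distributed measurable function $\tau\colon\Omega\to[0,1]$, and let $\Delta\subset X$ be the set of probability densities on $\Omega$. Put $u:=2\chi_\Omega$, let $S:=[0,1]$ with the usual metric, and define

$$C_t:=\Big\{x\ \Big|\ \exists f\in\Delta:\ x\ge f+\Big(\int_\Omega|\tau-t|f\,d\mu\Big)\chi_\Omega\Big\}.$$

Convexity and (ii) are immediate, and $f=\chi_\Omega$ gives (i). If $x_j\in C_t$ and $x_j\to x$, the corresponding densities satisfy $0\le f_j\le x_j$, so they are uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly to some $f\in\Delta$. Since $X_+$ is weakly closed, $x\in C_t$. So $C_t$ is closed.

Let $w\ge0$ with $\langle u,w\rangle>0$. On $L^1(\Omega)$ it is represented by some $h\in L^\infty(\Omega)$. Put $\kappa:=\operatorname{ess\,inf}h$. Every $x\in C$ costs strictly more than $\kappa$, because $\int|\tau-t|f\,d\mu>0$ for all $t$ and all $f\in\Delta$.

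On the other hand, for $\varepsilon>0$ there is $t\in S$ such that $E:=\{h<\kappa+\varepsilon,\ |\tau-t|\le\varepsilon\}$ has positive measure. The density $\chi_E/\mu(E)$ gives an element of $C_t$ of cost at most $\kappa+\varepsilon+\varepsilon\langle u,w\rangle$. Hence $\inf_Cw=\kappa$, and (iii) follows. ■

## 4 Technologies with two and five outputs

In this section $X$ is not an $\ell_1$-lattice, and $u$, $S$, $C_t$ are given by Proposition 2. We call a price *regular* if $w\ge0$ and $\langle u,w\rangle>0$. Every strictly positive price is regular.

The two examples come from one construction. Its data are a compact set $\Theta\subset\mathbb R^n_+$ of unit vectors, one of which has all coordinates positive, a continuous map $\pi\colon\Theta\to S$, a number $N\ge1$, and a function $a\colon\Theta\to[0,1]$ with

$$|a(\theta)-a(\theta')|\le\tfrac N4|\theta-\theta'|^2\qquad\forall\theta,\theta'\in\Theta.\tag{4}$$

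For $\theta\in\Theta$ we define *activities* of type $0$ and of type $1$ in $X\times\mathbb R^n\times\mathbb R$ by

$$\big(Nu+a(\theta)u,\ \theta,\ 0\big)\qquad\text{and}\qquad\big(Nu+z,\ \theta,\ 1\big),\quad z\in C_{\pi(\theta)},$$

respectively. Let $T_0$ be the set of $(x,y)\in X_+\times\mathbb R_+^{n+1}$ such that $x\ge\hat x$ and $y\le\hat y$ for some finite nonnegative combination $(\hat x,\hat y)$ of activities. Put $T:=\operatorname{cl}T_0$.

The set $T$ is a closed convex cone. It has free disposal: if $T_0\ni(x_j,y_j)\to(x,y)$, $x'\ge x$ and $0\le y'\le y$, then $T_0\ni(x_j+x'-x,\ y_j\wedge y')\to(x',y')$. Moreover, $x\ge N\|y\|_\infty u$ on $T_0$, and hence on $T$. So $T$ is a technology with constant returns, and $\overline P(w)$ is bounded for regular $w$.

Since $((N+1)u,\theta,1)\in T$ for all $\theta\in\Theta$, every $y\ge0$ is produced by a multiple of $u$. If $w$ is not regular, each such multiple is dominated by an input of cost at most $1$. Therefore $\overline P(w)=\mathbb R^{n+1}_+$ in that case.

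Now let $w$ be regular. As $\overline P(sw)=s^{-1}\overline P(w)$ for $s>0$, we normalize by $\langle u,w\rangle=1$. Put

$$\kappa:=\inf_Cw,\qquad M:=N+\kappa.$$

By (i) and (iii), $0\le\kappa<1$. By (ii), the function $t\mapsto\inf_{C_t}w$ is Lipschitz, so it takes the value $\kappa$ at some $t^*\in S$.

**Lemma 2** *Let $\theta^*\in\Theta$ satisfy $\pi(\theta^*)=t^*$ and $a^*:=a(\theta^*)\ge\kappa$. Then $M^{-1}(\theta^*,1)\in\operatorname{cl}\overline P(w)$. Moreover, $M^{-1}(\theta^*,s)\in\overline P(w)$ if and only if $s=0$ and $a^*=\kappa$.*

PROOF. For $z\in C_{t^*}$ we have $(N+\langle z,w\rangle)^{-1}(\theta^*,1)\in\overline P(w)$, which gives the first assertion. The activity of type $0$ at $\theta^*$ gives the "if" part.

Conversely, let $(x,\theta^*,s)\in T$ with $\langle x,w\rangle\le M$, and let $(x_j,y_j,s_j)\in T_0$ converge to this point. Since the sets $C_t$ are convex, activities of type $1$ with the same $\theta$ can be merged. So there are finitely supported positive measures $\nu_j^0,\nu_j^1$ on $\Theta$, with sum $\nu_j$, and vectors $z_j(\theta)\in C_{\pi(\theta)}$ such that

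$$x_j\ge\Big(N\nu_j(\Theta)+\int a\,d\nu_j^0\Big)u+\int z_j\,d\nu_j^1,\qquad y_j\le\int\theta\,d\nu_j,\qquad s_j\le b_j:=\nu_j^1(\Theta).\tag{5}$$

Put $r(\theta):=1-\theta\cdot\theta^*=\frac12|\theta-\theta^*|^2$. By (4) we have $a\ge\kappa-\frac N2r$, and $\langle z_j(\theta),w\rangle\ge\kappa$. Hence

$$\langle x_j,w\rangle\ge\int\big(M-\tfrac N2r\big)\,d\nu_j\ge M\int(1-r)\,d\nu_j+\tfrac N2\int r\,d\nu_j .$$

The left side has a limit at most $M$, while $\int(1-r)\,d\nu_j\ge y_j\cdot\theta^*\to1$. It follows that $\int r\,d\nu_j\to0$ and $\nu_j(\Theta)\to1$.

Pass to a subsequence with $b_j\to b\in[s,1]$. The continuous function $r$ vanishes only at $\theta^*$. Thus $\nu_j^1$ and $\nu_j^0$ converge weakly to point masses at $\theta^*$, of weights $b$ and $1-b$. In particular,

$$\int a\,d\nu_j^0\to(1-b)a^*,\qquad\varepsilon_j:=\int d(\pi(\theta),t^*)\,d\nu_j^1\to0.$$

Suppose that $b>0$. By (ii) and convexity, $b_j^{-1}\big(\int z_j\,d\nu_j^1+\varepsilon_ju\big)\in C_{t^*}$ for large $j$. By (5) and (i),

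$$b_j^{-1}\Big(x_j-\Big(N\nu_j(\Theta)+\int a\,d\nu_j^0-\varepsilon_j\Big)u\Big)\in C_{t^*}.$$

These vectors converge in norm to $z:=b^{-1}\big(x-(N+(1-b)a^*)u\big)$. So $z\in C_{t^*}$ and

$$\langle z,w\rangle\le b^{-1}\big(\kappa-(1-b)a^*\big)\le\kappa,$$

contrary to (iii). Therefore $b=0$, and so $s=0$. Now (5) gives $x\ge(N+a^*)u$, whence $a^*\le\kappa$. ■

We use below the classical fact that each nonempty compact metric space is a continuous image of the Cantor set.

**Proposition 3** *If $X$ is not an $\ell_1$-lattice, there is a technology with two outputs and constant returns such that, for every $w\in X^*$, the set $\overline P(w)$ is either $\mathbb R^2_+$ or bounded and not closed. The second alternative holds for all strictly positive $w$.*

PROOF. Take $n=2$, $N=1$, $a\equiv1$, a Cantor set $\Theta$ in the open positive quarter of the unit circle, and $\pi$ surjective. Then $T':=\{(x,y)\mid(x,y,0)\in T\}$ is a technology with two outputs and constant returns. By free disposal, its indirect output sets are both the sections at $y_3=0$ and the projections of those of $T$.

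For nonregular $w$ this set is $\mathbb R^2_+$. For regular $w$ it is bounded. Choose $\theta^*\in\pi^{-1}(t^*)$. Since $a^*=1>\kappa$, Lemma 2 shows that $M^{-1}\theta^*$ belongs to the closure of the set but not to the set. ■

To obtain a gap at a feasible output we need a tie $a^*=\kappa$ between the two types of activities, whatever the price. So we need a function which satisfies (4) and yet takes all values in $[0,1]$. We build one on a Cantor set, following the idea of Whitney's example [15].

**Proposition 4** *If $X$ is not an $\ell_1$-lattice, there is a technology with five outputs and constant returns with the following property. For every $w\in X^*$, either $\overline P(w)=\mathbb R^5_+$, or $\overline P(w)$ is bounded and contains a point $y$ with*

$$D(w,y;e_5)=0<\widehat D(w,y;e_5)=\sigma_{\overline P(w)}(e_5).\tag{6}$$

*The second alternative holds for all strictly positive $w$.*

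PROOF. Let $V:=\{0,\dots,7\}^3$, and fix a bijection $(\alpha,\beta)\colon V\to\{0,\dots,255\}\times\{0,1\}$. Fix also a continuous surjection $\varphi\colon\{0,1\}^{\mathbb N}\to S$. For $v=(v_k)_{k\ge1}\in V^{\mathbb N}$ put

$$\xi(v):=\sum_{k\ge1}16^{-k}v_k\in[0,\tfrac7{15}]^3,\qquad\theta(v):=\Big(\xi(v),\sqrt{1-|\xi(v)|^2}\Big)\in\mathbb R^4_+ .$$

If $v$ and $v'$ first differ at the index $k$, then

$$|\theta(v)-\theta(v')|\ge16^{-k}\big(1-\tfrac7{15}\big)\ge\tfrac12\,16^{-k}.$$

Hence $v\mapsto\theta(v)$ is a homeomorphism onto a compact set $\Theta$ of unit vectors, some of which have all coordinates positive. Define

$$a(\theta(v)):=\sum_{k\ge1}256^{-k}\alpha(v_k),\qquad\pi(\theta(v)):=\varphi\big((\beta(v_k))_{k\ge1}\big).$$

For $v,v'$ as above, the values of $a$ differ by at most $256^{1-k}\le1024\,|\theta(v)-\theta(v')|^2$. So (4) holds with $N=4096$. The digits $\alpha(v_k)$ and $\beta(v_k)$ can be prescribed independently, so $(a,\pi)$ maps $\Theta$ onto $[0,1]\times S$.

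Let $T$ be the resulting technology. Only regular prices remain to be considered. Given such a $w$, normalized as above, choose $\theta^*$ with $a(\theta^*)=\kappa$ and $\pi(\theta^*)=t^*$, and put $y:=M^{-1}(\theta^*,0)$. Lemma 2 and (2) give

$$y\in\overline P(w),\qquad D(w,y;e_5)=0,\qquad\widehat D(w,y;e_5)\ge M^{-1}.$$

The cost of each activity is at least $M$ times its last coordinate, and this inequality extends to $T$. Taking $p=e_5$ in the definition of $\widehat D$, we get $\widehat D(w,y;e_5)\le\sigma_{\overline P(w)}(e_5)\le M^{-1}$. This proves (6). ■

The gap in (6) is as large as possible. The dual formula returns the supremum of the fifth output over the whole budget, whereas no positive amount of that output can be added to $y$.

It is essential that the direction has a zero coordinate. Suppose that all coordinates of $g$ are positive, $\overline P(w)$ is bounded, $y\in\overline P(w)$ and $0\le t<\widehat D(w,y;g)$. By (2), some point of $\overline P(w)$ dominates $y+tg$, so $y+tg\in\overline P(w)$. Thus (1) holds in this case.

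The requirement $y\in\overline P(w)$ also matters. Without it three outputs suffice: add a zero output in Proposition 3 and take $y=M^{-1}(\theta^*,0)$. Then $D(w,y;e_3)=-\infty$ and $\widehat D(w,y;e_3)=0$.

## 5 Duality relations at generic prices

We first show that the hypothesis on $X$ in Propositions 3 and 4 cannot be weakened.

**Proposition 5** *Let $X=\ell_1(\Gamma)$ and let $T$ be a technology with any finite number of outputs. There exists $R>0$ such that $\overline P(w)$ is compact for all $w$ in a dense $G_\delta$ subset of $W:=\{w\in\ell_\infty(\Gamma)\mid\inf w>R\}$. For these $w$, (1) holds for all $y\in\mathbb R^m$ and $g\in\mathbb R^m_+\setminus\{0\}$.*

PROOF. Take $R:=\|w_0\|$. For $\varepsilon>0$ let $G_\varepsilon$ be the set of $w\in W$ for which there are a finite set $F\subset\Gamma$ and $\eta>0$ such that

$$\big[y\in K,\ x\in L(y),\ \langle x,w\rangle<c(y,w)+\eta\big]\ \Longrightarrow\ \|x\chi_{\Gamma\setminus F}\|\le\varepsilon.\tag{7}$$

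The set $G_\varepsilon$ is open. Indeed, let $w$ satisfy (7) and let $0<\rho<1$. All $w'$ near $w$ satisfy $(1-\rho)w\le w'\le(1+\rho)w$. For these, $\langle x,w'\rangle<c(y,w')+\eta/2$ implies

$$\langle x,w\rangle<\frac{(1+\rho)c(y,w)+\eta/2}{1-\rho}.$$

If $\rho$ is small, the right side is less than $c(y,w)+\eta$ for all $y\in K$.

To prove density, take $w\in W$ and $\rho>0$, and put $\eta:=\rho\varepsilon/5$. Choose $r>0$ with $r(\langle x_0,w\rangle+\rho\|x_0\|)<\eta$, and a finite $r$-net $(y^j)$ in $(K,\|\cdot\|_\infty)$. Choose $x^j\in L(y^j)$ with $\langle x^j,w\rangle<c(y^j,w)+\eta$, and then a finite set $F$ with $\rho\|x^j\chi_{\Gamma\setminus F}\|<\eta$ for all $j$.

Put $w':=w+\rho\chi_{\Gamma\setminus F}$. For $y\in K$ and $\|y-y^j\|_\infty\le r$, Lemma 1(a) gives

$$c(y,w')\le\langle x^j+rx_0,w'\rangle<c(y^j,w)+3\eta<c(y,w)+4\eta.$$

If now $x\in L(y)$ and $\langle x,w'\rangle<c(y,w')+\eta$, then

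$$c(y,w)+\rho\|x\chi_{\Gamma\setminus F}\|\le\langle x,w'\rangle<c(y,w)+5\eta.$$

So $w'\in G_\varepsilon$, and $\|w'-w\|\le\rho$.

By Baire's theorem, $G:=\bigcap_kG_{1/k}$ is dense in $W$. Let $w\in G$ and $y\in K$. A minimizing sequence for $w$ on $L(y)$ is bounded, and by (7) it is relatively compact. Hence $c(y,w)$ is attained. By Lemma 1(b), $\overline P(w)=\{c(\cdot,w)\le1\}$ is compact, and (2) gives (1). ■

Exceptional prices do occur.

**Example 1** *Let $X=\ell_1$ and $T:=\{(x,y)\in X_+\times\mathbb R_+\mid y\le\sum_k(1-1/k)x_k\}$. For the constant price $w=(s,s,\dots)$ with $s>0$, one has $\overline P(w)=[0,1/s[$.*

We turn to the number of outputs in Proposition 4. The next lemma is a known borderline form of Sard's theorem (compare Bates [1]); we include its short proof.

**Lemma 3** *Let $E\subset\mathbb R^2$ and let $f\colon E\to\mathbb R$ satisfy $|f(\zeta)-f(\zeta')|\le A|\zeta-\zeta'|^2$ for some constant $A$ and all $\zeta,\zeta'\in E$. Then $f(E)$ is Lebesgue null.*

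PROOF. Extending $f$ by continuity and localizing, we may assume that $E$ is compact. A covering by discs shows that null subsets of $E$ have null images. So it suffices to treat the set of density points of $E$.

Fix an integer $q\ge1$. For each density point $\zeta$ there is $r\in\,]0,1]$ such that every disc of radius $r/q$ centered in $B(\zeta,r)$ meets $E$. Any $\zeta'\in E\cap B(\zeta,r)$ can then be reached from $\zeta$ by $q$ steps in $E$, each of length at most $3r/q$. Thus $f(E\cap B(\zeta,r))$ lies in an interval of length $18Ar^2/q$.

By Vitali's covering lemma, countably many of these discs $B(\zeta_i,r_i)$ cover all density points, with the discs $B(\zeta_i,r_i/5)$ disjoint. So $\sum r_i^2$ is bounded independently of $q$. Let $q\to\infty$. ■

Let $K_0$ be the compact set of those $y\in K$ which have at least one zero coordinate.

**Lemma 4** *Let $m\le4$ and $w,v\in X^*_+$. For almost every $s>0$, the function $h\mapsto c(y,w+hv)$ is differentiable at $s$ for all $y\in K_0$ such that $c(y,w+sv)=1$.*

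PROOF. For $m=1$ there is no such $y$. For $m\ge2$ we may fix the vanishing coordinate and regard $y$ as an element of $\mathbb R^{m-1}$. Put $\phi(y,s):=c(y^+,w+sv)$.

For each exceptional $s$ choose $y_s$ such that $\phi(y_s,s)=1$ and the right and left derivatives $\alpha_s,\beta_s$ of $\phi(y_s,\cdot)$ at $s$ satisfy $0\le\alpha_s<\beta_s$. Choose also a subgradient $p_s\ge0$ of $\phi(\cdot,s)$ at $y_s$. Since $\phi(0,s)=0$, we have $p_s\ne0$.

The exceptional set is therefore a countable union of sets $\Sigma$ of the following kind. There are an index $i$ and positive rationals $\alpha,\beta,\mu',\mu''$ with $\gamma:=\beta/\mu''-\alpha/\mu'>0$ such that

$$\alpha_s\le\alpha,\qquad\beta_s\ge\beta,\qquad\mu'\le(p_s)_i\le\mu''\qquad\forall s\in\Sigma.$$

Let $s<t$ belong to $\Sigma$. Convexity in the first variable and concavity in the second give

$$\begin{aligned}1+p_t\cdot(y_s-y_t)&\le\phi(y_s,t)\le1+\alpha(t-s),\\ 1+p_s\cdot(y_t-y_s)&\le\phi(y_t,s)\le1-\beta(t-s).\end{aligned}$$

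Put $q_s:=p_s/(p_s)_i$. Subtracting $1$, dividing by $(p_t)_i$ and $(p_s)_i$ respectively, and adding, we get

$$\gamma(t-s)\le(q_t-q_s)\cdot(y_t-y_s).$$

The $i$-th coordinate of $q_t-q_s$ is zero. Let $\zeta_s\in\mathbb R^{m-2}\subset\mathbb R^2$ be the vector $q_s+y_s$ with its $i$-th coordinate deleted. The inequality $4\,q\cdot y\le|q+y|^2$ yields

$$4\gamma|t-s|\le|\zeta_t-\zeta_s|^2\qquad\forall s,t\in\Sigma.$$

So $s\mapsto\zeta_s$ is injective on $\Sigma$. Lemma 3, applied to its inverse, shows that $\Sigma$ is null. ■

For $\bar w\in X^*_+$, the ideal $Z$ generated by $\bar w$ in $X^*$ is a Banach space for the norm $\|v\|_Z:=\inf\{r>0\mid|v|\le r\bar w\}$. We denote by $W(\bar w)$ its open subset $\{w\in Z\mid w\ge r\bar w\text{ for some }r>1\}$.

**Proposition 6** *Let $X$ be separable and let $T$ be a technology with at most four outputs. There exists a strictly positive $\bar w$ such that, for all $w$ in a dense $G_\delta$ subset of $W(\bar w)$, the set $\overline P(w)$ is bounded and (1) holds for all $y\in\overline P(w)$ and $g\in\mathbb R^m_+\setminus\{0\}$.*

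PROOF. By (2), it suffices to obtain boundedness together with the property

$$\big[y\in\overline P(w),\ y'\in\operatorname{cl}\overline P(w),\ y\le y',\ y\neq y'\big]\ \Longrightarrow\ [y,y'[\ \subset\overline P(w).\tag{8}$$

Neither is affected by the deletion of zero outputs.

By separation and the Lindelöf property, $T$ is described by countably many inequalities

$$p_k\cdot y-\langle x,v_k\rangle\le b_k\qquad(k\ge1).\tag{9}$$

Here $b_k\ge0$ because $(0,0)\in T$, and $v_k\ge0$ by free disposal. We may assume $\|v_k\|\le2^{-k}$. Put $\bar w:=w_0+\sum_kv_k$. If $x\ge0$ and $\langle x,\bar w\rangle=0$, then $(-x,0)$ satisfies (9), so $x=0$. Thus $\bar w$ is strictly positive. Lemma 1(b) applies to every $w\in W:=W(\bar w)$ and gives boundedness.

Let $w\in Z$ satisfy $w\ge\rho\bar w$ with $\rho>0$. If $\|w'-w\|_Z\le\rho\varepsilon$ with $\varepsilon<1$, then $(1-\varepsilon)w\le w'\le(1+\varepsilon)w$. Hence $|c(y,w')-c(y,w)|\le\varepsilon c(y,w)$ on $K$. Together with Lemma 1(a), this shows that $c$ is continuous on $K\times\operatorname{int}Z_+$.

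For $k,j\ge1$ let $B_{k,j}$ be the set of $w\in W$ for which some $y\in K_0$ satisfies

$$c(y,w)=1,\qquad c(y,w+hv_k)+c(y,w-hv_k)\le2-h/j\quad\forall h\in[0,1].$$

The prices $w\pm hv_k$ lie in $\operatorname{int}Z_+$ and $K_0$ is compact, so $B_{k,j}$ is closed in $W$. By Lemma 4, for every $w\in W$ we have $w+sv_k\notin B_{k,j}$ for almost all $s>0$. So $B_{k,j}$ is nowhere dense, and $G:=W\setminus\bigcup_{k,j}B_{k,j}$ is a dense $G_\delta$ subset of $W$.

Fix $w\in G$. Let $y^0\in K_0$ satisfy $c(y^0,w)=1$. The concave function $\phi_k(h):=c(y^0,w+hv_k)$ is differentiable at $0$, since a jump of at least $1/j$ in its derivative would put $w$ in $B_{k,j}$. If $x^l\in L(y^0)$ and $\langle x^l,w\rangle\to1$, then

$$\langle x^l,w\rangle+h\langle x^l,v_k\rangle\ge\phi_k(h)\qquad(|h|\le1).$$

Letting $l\to\infty$ and then $h\to0$ from each side, we obtain

$$\langle x^l,v_k\rangle\to\phi_k'(0)\qquad\forall k\ge1.\tag{10}$$

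Now let $y,y'$ be as in (8). If $c(y,w)<1$, then $c(\cdot,w)<1$ on $[y,y'[$ by convexity, and we are done.

Otherwise $c(y,w)=c(y',w)=1$. A subgradient $p\ge0$ of the cost at $y$ then satisfies $p\cdot(y'-y)\le0$, so $p_i=0$ for some $i$. Put $y^0:=y-y_ie_i\in K_0$. The subgradient inequality and monotonicity give $c(y^0,w)=1$.

Take $x\in L(y)$ with $\langle x,w\rangle=1$, and $x^l\in L(y')$ with $\langle x^l,w\rangle\to1$. All these vectors belong to $L(y^0)$. Applying (10) to $(x^l)$ and to the constant sequence $x$, we get $\langle x^l,v_k\rangle\to\langle x,v_k\rangle$ for every $k$. Hence $(x,y')$ satisfies (9). So $y'\in\overline P(w)$, and (8) follows by convexity. ■

**Theorem 1** *Let $X$ be a Banach lattice and $m\ge1$.*

(a) *Every technology in $X\times\mathbb R^m$ has a price $w\in X^*$ for which $\overline P(w)$ is compact if and only if $m=1$ or $X$ is an $\ell_1$-lattice.*

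(b) *Assume that $X$ is separable. Every technology in $X\times\mathbb R^m$ has a strictly positive price $w$ at which (1) holds for all $y\in\overline P(w)$ and all $g\in\mathbb R^m_+\setminus\{0\}$ if and only if $m\le4$ or $X$ is an $\ell_1$-lattice.*

PROOF. Both properties are invariant under lattice isomorphisms. Sufficiency follows from Propositions 1, 5 and 6. Necessity follows from Propositions 3 and 4, after adding outputs which are identically zero. ■

Separability was used only in Proposition 6. We do not know whether it can be omitted there.

## 6 Connections with earlier work

The closest earlier result is that of Zălinescu [16], who gave precise conditions for the formulas of [8]. Propositions 3 and 4 show that his hypothesis $\dim X<\infty$ cannot be replaced by reflexivity, by constant returns, or by restricting attention to a suitable nonempty set of strictly positive prices. The state-contingent model of Briec and Cavaignac [4], mentioned at the end of [16], has finitely many inputs and infinitely many outputs, so our examples do not concern it. Polyrakis [13] relates bounded budget sets and the existence of demand to reflexivity. In Theorem 1 the dividing line is different: $\ell_1$ lies on one side, and both $\ell_2$ and $L^1[0,1]$ lie on the other.

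For nonzero $w\ge0$, the set $\overline P(w)$ is a section of the image of $T$ under $(x,y)\mapsto(\langle x,w\rangle,y)$. In finite dimensions a generic linear image of a closed convex cone is closed, by Borwein and Moors [3]. Đinh and Phạm [6] extended this to closed convex sets. Proposition 3 gives a cone whose image is nonclosed for every strictly positive choice of the first component of the map.

Proposition 2 concerns the minimization of one linear functional over a compact family of convex sets. Simultaneous perturbation of a convergent sequence of functions, using bounded nonlinear perturbations, is studied by Topalova and Zlateva [14]. The category argument in Proposition 5 follows the scheme of Deville, Godefroy and Zizler [5]. Two further ideas go back to Lindenstrauss's work on norm-attaining operators [9]: the use of a strictly convex range to force concentration, as in Lemma 2, and the contrast between atomic and nonatomic $L^1$ spaces.

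Lemma 4 is related to the theorem of Ewald, Larman and Rogers [7] on the directions of segments in convex surfaces. Pavlica and Zajíček [12] connected such directions with the tangent hyperplanes of differences of convex functions, a question of Sard type. The parametrization by $q+y$ is Minty's [11]. These ideas explain the number five. One output carries the gap and the budget constraint removes one more dimension, so a tie must be arranged with $m-2$ parameters. Lemma 3 prevents this at generic prices when $m-2\le2$, and Whitney's construction achieves it at all regular prices when $m-2=3$.
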